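# Range Cut in Near-Linear Time and $k$-Range Cut in Time $n^{k+O(\log k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min range cut problem asks for a bipartition of a graph with node values that minimizes the cut capacity plus the ranges of the two sides. Hochbaum solved it in $O(mn^2\log(n^2/m))$ time. We give a deterministic algorithm that uses no maximum flows and takes $O(m\log^2n+n\log^3n)$ time when the ratios of edge weights are polynomially bounded. For arbitrary weights it improves Hochbaum's bound by a factor of $n$, up to logarithms. For partitions into $k$ clusters we give a randomized algorithm that lowers the exponent of $n$ from $O(k^2)$ to $k+O(\log k)$.

## 1 Introduction

Range clustering, introduced by Hochbaum [10], applies to objects that carry both pairwise similarities and a scalar value, such as the intensity of a pixel. A good cluster is weakly tied to the other objects and has values that lie close together. The *min $k$-range cut* problem combines these goals. It seeks a partition $\mathcal P=(V_1,\dots,V_k)$ into nonempty sets minimizing
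$$F(\mathcal P)=\sum_i \operatorname{range}(V_i)+\sum_{i<j}C(V_i,V_j),$$
where $C(V_i,V_j)$ is the total similarity between $V_i$ and $V_j$. The case $k=2$ is *min range cut*.

The algorithms of [10] enumerate the value intervals of the clusters and solve a cut problem for each choice. We use the fact that an optimal choice of intervals is special. Where two optimal clusters overlap, the graph must be well connected. Otherwise it would pay to merge the two clusters and split off a piece of the overlap. This brings methods for global minimum cuts to bear on both problems.

### 1.1 Notation and preliminaries

The graph $G=(V,E)$ has $n$ nodes and $m$ edges with positive weights $w_e$. The ratio of the largest weight to the smallest is $W$. Node $v$ has value $\alpha_v$, and the nodes $v_1,\dots,v_n$ are numbered by nondecreasing value. Ties are allowed.

For nonempty $X\subseteq V$, let $\min X$ and $\max X$ be its extreme values, and let $\operatorname{range}(X)=\max X-\min X$. We say that $X$ is *inside* $[a,b]$ if $a\le\min X$ and $\max X\le b$. A *cut* is a nonempty proper subset $S$ of $V$, and its capacity is $C(S)=C(S,\bar S)$. As in [10], arithmetic operations have unit cost.

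We use three known results.

**Fact A** (Sun [16, Theorem 1.4]). *Fix $1<g<5/4$. Given a graph with $m$ edges of positive real weight and minimum cut capacity $\mu>0$, one can compute deterministically in $O(m)$ time at most four circular orders of the nodes, such that every cut of capacity at most $g\mu$ is consecutive in one of them.*

Gholami, Hajiaghayi and Mittal [7] had obtained a constant number of orders for $g=1+10^{-9}$. Either version suffices here.

**Fact B** (Nagamochi and Ibaraki [15]). *Given $\beta>0$ and a weighted graph with $r$ nodes and $m$ edges, one can partition the nodes in $O(m+r\log r)$ time so that no cut of capacity less than $\beta$ splits a class, and the edges between classes weigh at most $\beta r$ in total.*

The classes arise by shrinking the edges whose maximum-adjacency label is at least $\beta$.

**Fact C** (Gupta, Harris, Lee and Li [9, Lemma 7 and Theorem 9]). *Fix $h\ge2$. Suppose every partition of an $r$-node graph with integer weights into $h$ nonempty sets cuts weight at least $\beta$. Then the graph has $O_h(r)$ cuts of capacity less than $2\beta/h$.*

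The cases $h=2$ and $r<h$ are immediate.

### 1.2 Range cut problems and related cut problems

Table 1 summarizes our results. We know of no later work on the running times of [10].

| Problem | Hochbaum [10] | This paper |
|---|---|---|
| Range cut, $W=n^{O(1)}$ | $O(mn^2\log\frac{n^2}{m})$ | $O(m\log^2n+n\log^3n)$, deterministic |
| Range cut, any $W$ | $O(mn^2\log\frac{n^2}{m})$ | $O(mn\log^2n+n^2\log^3n)$, deterministic |
| $k$-range cut, $k$ fixed | $n^{O(k^2)}$ | $n^{k+O(\log k)}$, randomized |

*Table 1. Running times. No bound on the node values is assumed.*

General methods also apply to range cut. Its objective is the cut function of a hypergraph, obtained by adding the prefixes and suffixes of the sorted nodes as hyperedges. That hypergraph has size $\Theta(n^2)$ even when $G$ is sparse. With a compact flow network for these hyperedges, isolating cuts [12, 3] and almost-linear maximum flow [4] should give $m^{1+o(1)}$ time for integer data of polynomial size. Our bound has only a polylogarithmic overhead, is deterministic, and allows arbitrary node values.

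The $k$-range cut problem is a special case of submodular $k$-partition, for which polynomial algorithms have appeared for $k\le5$ [13]. It contains minimum $k$-cut as the case of equal values. The exponent for minimum $k$-cut fell from $O(k^2)$ [8] to $2k-2$ [11], then to $k$ [9], and to $k-1$ for polynomially bounded weights [17]. Our exponent is within $O(\log k)$ of the last two.

The procedure in [10] for $k\ge3$ assigns the endpoints of each interval to a prescribed cluster and then calls the algorithm of [8]. For an arbitrary choice of three intervals, this subproblem contains the NP-hard three-terminal cut problem [5]. A proof must therefore use the optimality of the intervals, a point that [10] does not discuss. Our argument is independent of that procedure.

**Paper overview:** Section 2 treats min range cut, Section 3 treats min $k$-range cut, and Section 4 concludes.

## 2 Min range cut

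For a cut $S$, put
$$p(S)=\max\{\min S,\min\bar S\},\qquad q(S)=\min\{\max S,\max\bar S\},$$
$$\Phi(S)=C(S)+q(S)-p(S).$$
The objective equals $\operatorname{range}(V)+\Phi(S)$, so we minimize $\Phi$. Directly from the definition,
$$\Phi(S)\le C(S)+\operatorname{range}(S).\tag{1}$$

We say that $S$ *fits* $(x,y)$ if $p(S)\ge x$ and $q(S)\le y$. Equivalently, all nodes of value less than $x$ are on the side of $v_1$, and all nodes of value greater than $y$ are on the side of $v_n$. These two sides may coincide, and $y<x$ is allowed.

### 2.1 Cuts of zero or nearly minimum capacity

**Lemma 1.** *If $G$ is disconnected, a cut minimizing $\Phi$ among cuts of capacity zero can be found in $O(m+n\log n)$ time.*

*Proof.* Let $C(S)=0$. If a component $X$ is inside $[p(S),q(S)]$, then $\Phi(X)\le\Phi(S)$ by (1).

Otherwise, the components with minimum less than $p(S)$ are on the side of $v_1$. All others have maximum greater than $q(S)$ and are on the side of $v_n$. One side of $S$ is then a prefix of the components sorted by minimum. It therefore suffices to evaluate all components and all such prefixes. ∎

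The next lemma uses Monge matrices, as is done for ordinary cuts in [14, 6].

**Lemma 2.** *Let $G'$ be a connected graph with $n'\ge2$ nodes and $m'$ edges, obtained from $G$ by shrinking sets whose extreme values are known. Let $\mu$ be its minimum cut capacity. In $O(m'\log n+n'\log^2n)$ time one can find a cut $S'$ such that $\Phi(S')\le\Phi(S)$ for every cut $S$ of $G'$ with $C(S)\le g\mu$.*

*Proof.* If $X\cap Y\neq\emptyset$, comparing maxima and minima separately gives
$$\operatorname{range}(X\cap Y)+\operatorname{range}(X\cup Y)\le\operatorname{range}(X)+\operatorname{range}(Y).$$
If also $X\cup Y\ne V$, the same holds for the complements. Since $C$ is submodular, such pairs satisfy
$$\Phi(X\cap Y)+\Phi(X\cup Y)\le\Phi(X)+\Phi(Y).\tag{2}$$

Apply Fact A to $G'$, and turn each circular order into a list by omitting one node. It suffices to minimize $\Phi$ over the intervals of each list.

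Represent each edge as a weighted point whose coordinates are the positions of its endpoints. The capacity of an interval is then a sum over a constant number of rectangles. A range tree with fractional cascading [2] and prefix sums returns it in $O(\log n)$ time, after $O(m'\log n)$ preprocessing. Range minimum and maximum queries give $p$ and $q$ within the same bounds.

Let $M_{ij}$ be the interval extending $i$ places left and $j$ places right of the middle node. By (2), the matrix $\Phi(M_{ij})$ is Monge, so its minimum can be found with $O(n')$ evaluations [1]. Recursing on the two halves of the list uses $O(n'\log n')$ evaluations in total. ∎

### 2.2 Localizing the nodes

A node may lie in the overlap of many pairs of intervals. The following lemma determines its side for all but a narrow band of them.

**Lemma 3.** *Given $\tau>0$, in $O(m\log n+n\log^2n)$ time one can either certify that no cut has capacity less than $2\tau$, or find a cut $X^*$ and positions $\pi(v)\in\mathbb R$ with the following property. If $C(S)<2\tau$ and $S$ fits $(x,y)$, where $y-x\le\Phi(X^*)$, then*

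- *every node with $\pi(v)<x$ is on the side of $v_1$;*
- *every node with $\pi(v)>x+12\tau$ is on the side of $v_n$.*

*Proof.* We maintain a partition of $V$ into *groups*, none of which is split by a cut of capacity less than $2\tau$. Initially the groups are singletons and are unplaced. Placing a group gives all its nodes a common position. Apply the following rules to unplaced groups $X$ for as long as possible.

1. If the edges from $X$ to placed nodes weigh at least $4\tau$, place $X$ at a weighted median of the positions of their placed endpoints.
2. If $C(X)\le12\tau$, call $X$ a *seed* and place it at $\min X$.

If neither rule applies and $r>0$ groups remain unplaced, apply Fact B with $\beta=2\tau$ to the graph on these groups. Merge the groups in each class and resume. The invariant is preserved, because restricting a cut to the unplaced groups does not increase its capacity.

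Whenever the rules stall, every unplaced group has weight more than $8\tau$ to other unplaced groups. After the merge, the total weight between unplaced groups is at most $2\tau r$. At the next stall their number $r'$ therefore satisfies $4\tau r'\le2\tau r$. Hence there are $O(\log n)$ rounds. Each takes $O(m+n\log n)$ time, using a queue of eligible groups. The medians take $O(m\log n)$ time overall.

If $V$ becomes a single group, no cut has capacity less than $2\tau$. Otherwise let $X^*$ be a seed minimizing $C(X)+\operatorname{range}(X)$. A seed exists, since the first group placed is one.

We prove the property by induction on the order of placement. Let $X$ be a seed. If $\min X<x$, then $X$ is on the side of $v_1$. By (1) and the choice of $X^*$,
$$\operatorname{range}(X)\ge\Phi(X^*)-12\tau\ge y-x-12\tau.$$
Thus $\min X>x+12\tau$ implies $\max X>y$, and then $X$ is on the side of $v_n$.

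Now let $X$ be placed by rule 1 at a position less than $x$. It has weight at least $2\tau$ to earlier nodes with positions less than $x$. Those nodes are on the side of $v_1$. Since $C(S)<2\tau$ and $X$ is not split, $X$ is on that side too. Positions greater than $x+12\tau$ are handled symmetrically. ∎

### 2.3 The algorithm

Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)\le g$. A *list of scales* is a set of numbers $\tau>0$ such that every positive cut capacity lies in some interval $[\tau,(1+\varepsilon)\tau)$. Two such lists are available, with $i$ ranging over the nonnegative integers:

- the $O(\log(nW))$ numbers $w_{\min}(1+\varepsilon)^i\le mw_{\max}$;
- the $O(n\log n)$ numbers $w_e(1+\varepsilon)^i\le mw_e$, for $e$ in a maximum spanning forest.

The second list is valid because the forest contains a heaviest edge of every cut of positive capacity. We use the list with the smaller bound.

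**Algorithm 1 (min range cut).** Start with the cut of Lemma 1 as incumbent, or with any cut if $G$ is connected. For each scale $\tau$, in increasing order, perform the following phase.

1. Apply Lemma 3. If it certifies that no cut has capacity less than $2\tau$, end the phase. Otherwise replace the incumbent by $X^*$ if that is better. Let $z$ be the value of $\Phi$ on the incumbent, and put $\ell=z-(1-\varepsilon)\tau$.
2. Scan the node values in increasing order. Select the first, and each one that exceeds the last selected value by more than $\varepsilon\tau$.
3. For each selected value $x$, define
$$L_x=\{v_1\}\cup\{v:\min(\alpha_v,\pi(v))<x\},$$
$$R_x=\{v_n\}\cup\{v:\max(\alpha_v-\ell,\ \pi(v)-12\tau)>x\}.$$
Form $G_x$ by shrinking $L_x$ and $R_x$. If they intersect, shrink their union to one node.
4. Apply Lemma 2 to each $G_x$ with at least two nodes. Keep the best of the resulting cuts and the incumbent.

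**Theorem 1.** *Algorithm 1 solves min range cut deterministically in time*
$$O\big((m\log n+n\log^2n)\cdot\min\{\log(nW),\ n\log n\}\big).$$

*Proof.* We show by induction that after phase $\tau$ the incumbent is at least as good as every cut of capacity less than $(1+\varepsilon)\tau$. Every positive capacity less than $\tau$ is covered by an earlier scale. Together with Lemma 1, this gives
$$z\le\Phi(S)\quad\text{whenever }C(S)<\tau.\tag{3}$$

Every cut $S$ of $G_x$ fits $(x,x+\ell)$, so $\Phi(S)\le C(S)+\ell$. If $C(S)<(1-\varepsilon)\tau$, then $\Phi(S)<z$, contradicting (3). Hence $G_x$ has minimum cut capacity at least $(1-\varepsilon)\tau$. In particular, it is connected.

Now suppose that $\tau\le C(S)<(1+\varepsilon)\tau$ and $\Phi(S)<z$. Some selected $x$ satisfies $x\le p(S)\le x+\varepsilon\tau$, and then
$$q(S)<p(S)+z-\tau\le x+\ell.$$
So $S$ fits $(x,x+\ell)$. Since $\ell\le\Phi(X^*)$, Lemma 3 shows that $S$ is a cut of $G_x$. Its capacity is at most $g$ times the minimum in $G_x$, so step 4 finds a cut at least as good. This completes the induction.

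For the running time, let $U_x=V\setminus(L_x\cup R_x)$. If $v\in U_x$, then $\pi(v)-12\tau\le x\le\pi(v)$. Each node therefore belongs to at most $12/\varepsilon+1$ of the sets $U_x$, and these are found by binary search. All edges of $G_x$ except possibly one are incident to $U_x$. Thus the graphs $G_x$ have total size $O(m+n)$.

The sets $L_x$ are prefixes of one order of $V$, and the sets $R_x$ are prefixes of another. In $O(m+n\log n)$ time we compute the size, capacity and extreme values of every prefix. The sets $L_x$ and $R_x$ are disjoint exactly when $|L_x|+|R_x|+|U_x|=n$. In that case the edge between them has weight $C(L_x)-C(L_x,U_x)$. So $G_x$ is built by scanning only the edges at $U_x$.

Only the best cut of a phase is expanded to a subset of $V$. By Lemmas 2 and 3, a phase takes $O(m\log n+n\log^2n)$ time. ∎

## 3 Min $k$-range cut

Fix $k\ge3$. The letter $K$ denotes positive constants that depend only on $k$ and may differ between occurrences.

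The data are rational, and we scale them to integers of any size. We then multiply all values and weights by $n^2$ and add $1$ to the weight of every pair of nodes. The additions contribute less than $n^2$ to any partition, so every new optimum is an old optimum. We may thus assume that $G$ is complete with positive integer weights.

The algorithm contracts random edges, as in [11]. Along the way it makes $k-1$ bipartitions, each at a time when few contracted sets remain inside the corresponding overlap. For the analysis, fix an optimal partition $\mathcal P$, and let $J$ be the set of edges between its parts.

### 3.1 The structure of an optimal partition

Associate with each part $X$ the interval $[\min X,\max X]$. Choose one part for each inclusion-maximal interval, and list these parts as $M_1,M_2,\dots$ from left to right. Both endpoints increase along the list. Join consecutive parts of the list, and attach every other part as a leaf to some $M_s$ whose interval contains its own.

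This gives a tree on the $k$ parts. Its edges $i=1,\dots,k-1$ define cuts $S_i$ whose common refinement is $\mathcal P$. Define numbers $p_i,q_i$ as follows.

- For the edge attaching a leaf $X$, put $p_i=\min X$ and $q_i=\max X$.
- For the edge $M_sM_{s+1}$, put $p_i=\min M_{s+1}$ and $q_i=\max M_s$.

In both cases, the nodes of value less than $p_i$ lie on a single side of $S_i$, and so do the nodes of value greater than $q_i$. Put $\ell_i=q_i-p_i$, which may be negative.

For $A\subseteq\{1,\dots,k-1\}$, let $J_A$ consist of the edges of $J$ that cross no $S_i$ with $i\notin A$. Let $C_A$ be their total weight, and let $G_A$ have edge set $(E\setminus J)\cup J_A$. For nonempty $A$ we have $C_A>0$, and we put
$$\lambda_A=\frac1{|A|}\Big(C_A+\sum_{i\in A}\ell_i\Big).$$
Finally, let $Z$ contain one node from each part of $\mathcal P$.

**Lemma 4.** *Let $|A|=j\ge1$, and let $X_1,\dots,X_j$ be disjoint nonempty subsets of $V\setminus Z$, each of range at most $\ell$. The edges of $G_A$ leaving at least one of them weigh at least $j(\lambda_A-\ell)$.*

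*Proof.* Merge the parts of $\mathcal P$ along the tree edges in $A$. This leaves $k-j$ parts and lowers the cut weight by $C_A$. It lowers the sum of ranges by $\sum_{i\in A}\ell_i$: an absorbed leaf loses its whole range, and the ranges of consecutive parts $M_s$ telescope. So $F$ decreases by $j\lambda_A$.

Now make $X_1,\dots,X_j$ new parts. No old part becomes empty, because each meets $Z$. The sum of ranges grows by at most $j\ell$, and the cut weight grows by at most the weight in the statement. The result is a $k$-partition, so the total growth is at least $j\lambda_A$. ∎

We round the numbers $\lambda_A$ so that their maximum can be guessed. Let $\ell^*=\max_i\ell_i$, and let $w_A$ be the largest weight in $J_A$. Define $\mu_A$ as the largest number of the form $\ell^*+sw_A/k^2$, with $s\in\mathbb Z$, that is at most $\lambda_A-C_A/k^2$. Then
$$\lambda_A-2C_A/k^2\le\mu_A\le\lambda_A-C_A/k^2.\tag{4}$$
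Taking maxima over all nonempty $A$, put
$$\lambda=\max_A\mu_A,\qquad \tau_i=\lambda-\ell_i,\qquad r_i=\max_A\frac{|A|}{|A|+1}(\mu_A-\ell_i).$$

**Lemma 5.**

(a) *$0<\tau_i/2\le r_i\le\tau_i$ for every $i$.*

(b) *$\lambda$ is one of the at most $k^2n^6$ numbers $\alpha_v-\alpha_u+sw_e/k^2$, where $u,v\in V$, $e\in E$ and $s\in\{1,\dots,k^2n^2\}$.*

(c) *$C_A\le(1+9/|A|)\sum_{i\in A}r_i$ for every nonempty $A$.*

*Proof.* Applying (4) to $A=\{i\}$ gives $\tau_i\ge(1-2/k^2)C_{\{i\}}>0$. The rest of (a) follows from $1/2\le|A|/(|A|+1)\le1$.

If $\lambda=\mu_A$, then $0<\lambda-\ell^*\le C_A\le n^2w_A$. This gives (b).

For (c), let $j=|A|<k$. By (4),
$$(1-2/k)C_A\le\sum_{i\in A}(\mu_A-\ell_i)\le(1+1/j)\sum_{i\in A}r_i.$$
Since $k\ge3$, we have $(1+1/j)/(1-2/k)\le(1+1/j)(1+6/k)\le1+9/j$. ∎

### 3.2 Contraction inside an overlap

Give each edge $e$ an independent exponential clock of rate $w_e$. In the *ideal process*, the *groups* at time $t$ are the components formed by the edges of $E\setminus J$ whose clocks have rung. Every group lies in one part of $\mathcal P$.

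Part (b) below adapts the analysis of [9], in which the few light cuts are tracked separately.

**Lemma 6.** *Let $|A|=j\ge1$ and $\sigma=\mu_A-\ell>0$. The ideal process satisfies the following.*

(a) *The expected number of groups of range at most $\ell$ at time $t$ is at most $ne^{-\sigma t/2}+3k^2$.*

(b) *Let $N_I(t)$ count the groups inside $I=[a,a+\ell]$, and put $\rho=j\sigma/(j+1)$. For all $t_0,t\ge0$,*
$$\mathbb E N_I(t_0+t)\le K\big(1+e^{-\rho t}\,\mathbb E N_I(t_0)\big).$$

*Proof.* Both claims are trivial if $\ell<0$. Put $\gamma=C_A/k^2$, so that $\lambda_A-\ell\ge\sigma+\gamma$. Let $d(X)$ and $d_A(X)$ be the weight leaving $X$ in $E\setminus J$ and in $G_A$, respectively. Call a set $X$ of range at most $\ell$ *regular* if
$$X\cap Z=\emptyset,\qquad d_A(X)\ge\sigma+\gamma,\qquad d_A(X)-d(X)\le\gamma.$$
A regular set has $d(X)\ge\sigma$.

Consider the groups of range at most $\ell$ at any one time. At most $k$ of them meet $Z$. By Lemma 4, fewer than $j$ of the others violate the second condition. At most $2C_A/\gamma=2k^2$ violate the third. So at most $3k^2$ are not regular.

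In either (a) or (b), no merge increases the count, and a merge involving a counted group lowers it by at least one. Such merges occur at rate at least $\frac12\sum d(X)$, summed over the counted groups. In (a), the expected count $f$ therefore satisfies $f'\le-\frac\sigma2(f-3k^2)$, which gives the claim.

For (b), condition on the groups at time $t_0$, and put $N_0=N_I(t_0)$. In $G_A$, shrink each group that is inside $I$ and avoids $Z$. Shrink all remaining nodes to a single root. By Lemma 4, every partition of this graph into $j+1$ sets cuts weight at least $j(\sigma+\gamma)$.

Call a nonempty union $X$ of non-root nodes *light* if $d_A(X)<2j(\sigma+\gamma)/(j+1)$. By Fact C there are at most $KN_0$ light sets. A regular light set can be a group at time $t_0+t$ only if none of its boundary edges in $E\setminus J$ has rung. This has probability at most $e^{-\sigma t}$.

Every other regular group inside $I$ at that time is a union of non-root nodes with
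$$d(X)\ge\frac{2j}{j+1}(\sigma+\gamma)-\gamma\ge2\rho.$$
The conditional expectation $f(t)$ of $N_I(t_0+t)$ thus satisfies
$$f'(t)\le-\rho\big(f(t)-3k^2-KN_0e^{-\sigma t}\big),\qquad f(0)=N_0.$$
Since $\rho/(\sigma-\rho)=j$, integration gives $f(t)\le3k^2+(1+jK)N_0e^{-\rho t}$. Taking expectations proves (b). ∎

Put $\eta_i=\tau_i/(8k)$ and $I_i=[p_i-\eta_i,\ q_i+\eta_i]$. Count the nodes with values in each of the intervals
$$[p_i-\eta_i,\ p_i+3k\tau_i]\qquad\text{and}\qquad[q_i-3k\tau_i,\ q_i+\eta_i],\tag{5}$$
and let $n_i$ be the smaller count. Since $p_i$ and $q_i$ are node values, $n_i\ge1$. Define
$$T_i=\frac{\ln n_i+(2/k)\ln n}{r_i}.$$

A large $n_i$ makes the overlap slow to contract, but it also makes the overlap easy to guess. The next two lemmas quantify these effects, which cancel in the final bound.

**Lemma 7.** *For $t\ge T_i$ we have $\mathbb E N_{I_i}(t)\le K$.*

*Proof.* Let $t_0=\ln n/(kr_i)$. Apply Lemma 6(a) with a set $A$ attaining $\lambda$ and with $\ell=\ell_i-2k\tau_i$. Then $\sigma\ge2kr_i$. At time $t_0$, the expected number of groups of range at most $\ell_i-2k\tau_i$ is therefore at most $1+3k^2$.

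Any other group inside $I_i$ has its minimum in the first interval of (5) and its maximum in the second. There are at most $n_i$ such groups. Hence $\mathbb E N_{I_i}(t_0)\le Kn_i$.

Now apply Lemma 6(b) to $I_i$, with a set $A$ attaining $r_i$. Here $\rho\ge r_i-2\eta_i\ge(1-\frac1{2k})r_i>0$, so
$$\rho(t-t_0)\ge\Big(1-\frac1{2k}\Big)\Big(1+\frac1k\Big)\ln n_i\ge\ln n_i.$$
The claim follows. ∎

Call a triple $(a,b,t)$ *good for $i$* if
$$p_i-\eta_i\le a\le p_i,\qquad q_i\le b\le q_i+\eta_i,\qquad T_i\le t\le T_i+1/\tau_i.$$

**Lemma 8.** *Given only $\lambda$ and the node values, one can sample in polynomial time a triple that, for each $i$, is good for $i$ with probability at least $n_i/(Kn\log^3n)$.*

*Proof.* Sort the $2n$ numbers $\alpha_v$ and $\alpha_v-\lambda$ as $y_1\le\dots\le y_{2n}$, and let $D=\lceil\log_2(2n)\rceil$. Choose uniformly a pair of indices $u<u'$ whose difference is a power of two. There are at most $2nD$ such pairs. Put $\delta=y_{u'}-y_u$, and return $(0,0,0)$ if $\delta=0$.

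We claim that at least $n_i$ pairs satisfy
$$\tau_i/(2D)\le\delta\le7k\tau_i,\qquad |y_u-p_i|\le4k\tau_i.\tag{6}$$
Since $q_i-\lambda=p_i-\tau_i$, each of the intervals
$$[p_i-(3k+1)\tau_i,\ p_i-\tau_i+\eta_i]\qquad\text{and}\qquad[p_i-\eta_i,\ p_i+3k\tau_i]$$
contains at least $n_i$ of the sorted numbers. These intervals are at least $\tau_i/2$ apart. Take a block of $n_i$ consecutive indices in each.

Write the shift from the first block to the second as a sum of at most $D$ distinct powers of two. From each index of the first block, walk to its partner by taking these steps in a fixed order. In every walk, some step increases $y$ by at least $\tau_i/(2D)$, and that step satisfies (6). Different walks share no step, because a given power of two is always used at the same offset from the start. This proves the claim.

Next put $\theta=2^c\delta$, where $c$ is a uniform integer with $|c|\le\log_2(7kD)$. Given (6), we have $\tau_i\le\theta<2\tau_i$ with probability at least $1/(K\log n)$. Suppose this holds.

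Choose $a$ and $b-\lambda$ independently and uniformly from the points of $y_u+\frac{\theta}{16k}\mathbb Z$ within distance $5k\theta$ of $y_u$. The spacing is at most $\eta_i$, and both target intervals lie within this distance. So $a$ and $b$ are both good with probability at least $1/K$.

Finally, choose $t$ uniformly among the multiples of $1/\theta$ in $[0,(7\ln n+1)/\theta]$. Since $T_i\le7\ln n/\theta$ and $1/\theta\le1/\tau_i$, one of these $O(\log n)$ choices is good. Multiplying the probabilities proves the lemma. ∎

### 3.3 The algorithm

**Algorithm 2 (one trial for min $k$-range cut).**

1. Guess $\lambda$ uniformly from the list in Lemma 5(b).
2. Draw independent triples $(a_i,b_i,t_i)$, for $i=1,\dots,k-1$, by Lemma 8.
3. Start with singleton groups and run the clocks of all edges. When an edge that has not been deleted rings, merge the groups of its endpoints.
4. At time $t_i$, label the groups with independent fair bits as follows. The groups with minimum less than $a_i$ share one bit. The other groups with maximum greater than $b_i$ share a second bit. Each remaining group receives its own bit. Record the resulting bipartition of $V$ and delete all edges crossing it.
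5. Output the common refinement of the recorded bipartitions if it has exactly $k$ parts.

**Theorem 2.** *For every fixed $k\ge3$, the best output of $n^{k+O(\log k)}$ independent trials of Algorithm 2 is a minimum $k$-range cut with probability at least $1-1/n$. The total time is $O_k(n^{k+O(\log k)})$, and the constant in the exponent is absolute.*

*Proof.* The guess of $\lambda$ is correct, and triple $i$ is good for $i$ for all $i$, with probability at least
$$\frac1{k^2n^6}\prod_{i=1}^{k-1}\frac{n_i}{Kn\log^3n}.\tag{7}$$
Fix such triples, and renumber so that $t_1\ge\dots\ge t_{k-1}$.

For $e\in J$, let $t(e)$ be the least $t_i$ such that $e$ crosses $S_i$. Let $\mathcal E$ be the event that no $e\in J$ rings by time $t(e)$. Put $A(t)=\{i:t_i>t\}$. Then $t(e)>t$ exactly when $e\in J_{A(t)}$. Also, $i\in A(t)$ implies $|A(t)|\ge i$. Lemma 5(c) therefore gives
$$-\ln\Pr[\mathcal E]=\sum_{e\in J}w_e\,t(e)=\int_0^\infty C_{A(t)}\,dt\le\sum_{i=1}^{k-1}\Big(1+\frac9i\Big)r_it_i.$$
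A good triple has $r_it_i\le\ln n_i+(2/k)\ln n+1\le2\ln n+1$. With $H_k=\sum_{i\le k}1/i$, it follows that
$$\Pr[\mathcal E]\ge\frac{1}{K\,n^{2+18H_k}\prod_i n_i}.\tag{8}$$

The ideal process is independent of $\mathcal E$, because it uses only clocks outside $J$. Suppose that $\mathcal E$ holds and that every bipartition recorded so far is the intended one. Then no edge of $J$ has caused a merge, so the groups of the algorithm are those of the ideal process.

In particular, no group is split by $S_i$ at time $t_i$. Since $a_i\le p_i$ and $b_i\ge q_i$, groups that share a bit lie on the same side of $S_i$. The groups with their own bits are inside $I_i$. So step 4 records $S_i$ with probability at least $2^{-N_{I_i}(t_i)-2}$.

By Jensen's inequality and Lemma 7, all the bipartitions are correct, given $\mathcal E$, with probability at least
$$\mathbb E\,2^{-\sum_i(N_{I_i}(t_i)+2)}\ge2^{-\sum_i(\mathbb E N_{I_i}(t_i)+2)}\ge1/K.\tag{9}$$

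The factors $n_i$ cancel in the product of (7), (8) and (9). A trial thus outputs $\mathcal P$ with probability at least
$$\frac{1}{K\,n^{k+7+18H_k}\log^{3k}n}.$$
Each trial takes $Kn^{O(1)}$ time, and $H_k=O(\log k)$. Repetition proves the theorem. ∎

**Comment:** Exact exponential variables are not needed. A trial depends only on where each clock falls among $t_1,\dots,t_{k-1}$. Sampling these outcomes with error $n^{-\Theta(k)}$ loses at most half of the success probability bound.

## 4 Conclusions

Adding the ranges of the two sides to the minimum cut objective costs only a polylogarithmic factor in time when the weight ratios are polynomially bounded. For $k$ clusters, the exponent is $k+O(\log k)$ for all weights. We have not shown that range cut takes near-linear time for unbounded weight ratios. It also remains open whether the $O(\log k)$ term and the randomization can be removed from Theorem 2.
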